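\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\W}{\mathsf{W}}

\title{PROBING AND PREDICTION OF NOISY HETEROGENEOUS\\ THERMOSTATICALLY CONTROLLED LOADS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using thermostatically controlled loads (TCLs) to offset renewable generation requires a prediction of their response to a setpoint signal, yet the parameters of a real population are diverse and unknown. We show that small probing pulses and one aggregate power meter supply the missing information. The loads follow the standard first-order model with independent, nonvanishing Brownian noise, and start in steady state. Their five parameters are constant in time and are distributed arbitrarily over a known compact box. We prove that the expected response to trains of instantaneous setpoint pulses, of arbitrarily small height, determines the power-weighted joint distribution of the parameters, although the transfer function does not. Data of accuracy $\eta$ determine this distribution to within order $1/\log(1/\eta)$, and in the worst case no setpoint signals of any size or duration improve that order. The same data determine, to within a power of $\eta$ and uniformly for all time, the expected response to every signal obeying given bounds on size and rate, with small steps superimposed. Polynomially many probing trials therefore suffice to design a nearly optimal tracking signal in this class, whatever the number of loads.
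\end{abstract}

\section{INTRODUCTION}

Air conditioners and refrigerators can change their consumption quickly, and a single broadcast adjustment of their setpoints can reach very many of them. This makes thermostatically controlled loads (TCLs) attractive for balancing wind and solar generation. The operator who sends the signal, however, seldom knows the thermal characteristics of the loads and may see only their total power.

The stochastic description of a TCL population goes back to Malham\'e and Chong \cite{malhame}. Callaway \cite{callaway} demonstrated load following by a common setpoint signal, using a linear model fitted to data. Kundu, Sinitsyn, Backhaus and Hiskens \cite{kundu} derived a transfer function and a tracking controller for identical loads with negligible noise. They noted that their design does not extend to heterogeneous, noisy populations. For those they proposed to apply short setpoint pulses, record the response, and schedule later actions accordingly. Subsequent studies have described how given noise and parameter distributions shape the aggregate dynamics \cite{chertkov,metivier}. The probing proposal raises the converse question. How much does the response to small pulses reveal about an unknown population, and about its response to the much larger signals used in operation?

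Identification methods for TCLs have mostly addressed finitely many parameters or a linear response. El-F\'erik and Malham\'e \cite{elferik} identified a load model from device energy records. Moura, Bendtsen and Ruiz \cite{moura} estimated the coefficients of an aggregate partial differential equation, in which a diffusion term stands for heterogeneity, from power and boundary measurements. Geller and Backhaus \cite{geller} measured frequency responses experimentally. Whole distributions are recovered in the theory of ensemble observability \cite{zeng,chen}. The closest work we know is that of Chen \cite{chen}, who treated Bloch equations with an unknown population density and one integrated output. Those systems are deterministic and bilinear, whereas a TCL is a diffusion coupled to a relay. We know of no earlier uniqueness or stability theorem for a general distribution of TCL parameters.

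In this paper we answer the question for first-order loads with independent Brownian noise, starting in steady state, whose constant parameters lie in a known compact box. Nothing else is assumed about the parameter distribution. The probes are trains of instantaneous pulses of height at most $\varepsilon$, where $\varepsilon>0$ is fixed but as small as desired. Suppose that the expected responses of two populations to these probes differ on average by $\eta$. Then their parameter distributions are within order $1/\log(1/\eta)$ (Theorem~\ref{th:id}), and access to all setpoint signals would not improve this order (Theorem~\ref{th:lower}). Prediction is far more stable. The two expected responses to any signal with given bounds on size and rate, possibly with small steps added, stay within order $\eta^\gamma$ for all time, for some $\gamma>0$ (Theorem~\ref{th:pred}). This signal need not be small, and no linearization is made. Theorem~\ref{th:stat} gives the corresponding results for finitely many loads and noisy meter readings.

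The information comes from the interaction between pulses, which the wide spacing used in \cite{kundu} avoids. A small pulse affects only loads that are about to switch, and a load forgets its past when it switches. The joint effect of $n$ pulses on one load therefore factors, to leading order, into a product. Its sum over the population is a moment of the parameter distribution.

Several ideas are borrowed. Generating polynomials of the parameters by successive inputs is the approach of \cite{chen}, and the use of nonlinear interactions in inverse problems is familiar from \cite{klu}. Moment comparison is a standard route to upper and lower bounds for mixtures \cite{wu}. Our mixing argument follows \cite{hairer}. Each lemma and theorem below is stated at the end of the derivation that proves it.

\section{STEADY STATE OF A NOISY POPULATION}

\subsection{Model development}

The temperature of a cooling load obeys
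\[
d\theta=-\frac{\theta-\theta_{amb}+mPR}{CR}\,dt+\sqrt{2D}\,dB,
\]
where $m=1$ in the ON state, $m=0$ in the OFF state, and $B$ is a Brownian motion. As in \cite{kundu}, $C$, $R$ and $P$ are the thermal capacitance, thermal resistance and cooling power. The nominal deadband is $[\theta_-,\theta_-+\Delta]$. With $x=\theta-\theta_-$,
\begin{equation}
dx=b_m(x)\,dt+\sqrt{2D}\,dB,\qquad b_m(x)=h-ax-\beta m, \label{model}
\end{equation}
where $a=1/(CR)$, $h=a(\theta_{amb}-\theta_-)$ and $\beta=P/C$. The dynamics depend only on
\[
\lambda=(a,h,\beta,D,\Delta).
\]
We assume that $\lambda$ lies in a known compact box $\Lambda\subset\mathbb{R}^5$, with nonempty interior, on which $a,\beta,D,\Delta>0$. The smallest deadband width in $\Lambda$ is $\Delta_{\min}$.

A \emph{signal} is a piecewise continuous setpoint shift $u(t)$ that vanishes for $t<0$. A load is switched OFF whenever $x\le u(t)$ and ON whenever $x\ge u(t)+\Delta$. It is in steady state before time $0$, and $y_\lambda[u](t)$ denotes the probability that it is ON at time $t$.

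Different loads are independent. We measure power in units of a known upper bound on the installed capacity. Loads with parameters $\lambda_i$ and electrical ratings $\bar P_i$ are described by the measure $\mu$ that has mass $\bar P_i$ at $\lambda_i$. More generally, a \emph{population} is any nonnegative measure $\mu$ on $\Lambda$ of mass at most one. Its expected power is
\[
y_\mu[u](t)=\int_\Lambda y_\lambda[u](t)\,d\mu(\lambda).
\]
Populations are compared in the bounded Lipschitz distance
\[
\W(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu):\ |f|\le1,\ \operatorname{Lip}f\le1\Big\},
\]
which for probability measures on $\Lambda$ is equivalent to the Wasserstein distance.

Throughout, $K$ and $c$ are positive constants that may change from line to line. They may depend on $\Lambda$ and on the fixed quantities $\varepsilon$, $U$ and $\sigma$ introduced below. They never depend on the population, the signal or the time.

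\subsection{Cycle of a single load}

Let $u=0$ and put $\omega(x)=\exp\int_0^x b_1(y)\,dy/D$. The mean cooling time is
\[
T_c=\frac1D\int_0^\Delta\!\int_y^\infty\frac{\omega(x)}{\omega(y)}\,dx\,dy,
\]
and the mean heating time $T_h$ has a similar form. The cycling rate $J=1/(T_c+T_h)$ is thus positive and analytic in $\lambda$. The steady-state law $\pi$ has a density. Its ON part vanishes at $0$ and carries the downward flux $J$ across the deadband, so
\begin{equation}
f_1(x)=\frac JD\,\omega(x)\int_0^x\frac{dy}{\omega(y)}=\frac JD\,x+O(x^2),\qquad 0<x<\Delta. \label{f1}
\end{equation}

For $s>0$, let $\psi_0$ be the increasing and $\psi_1$ the decreasing positive solution on $\mathbb{R}$ of $D\psi_m''+b_m\psi_m'=s\psi_m$, normalized by $\psi_m(0)=1$. Integration by parts verifies that
\begin{equation}
\psi_m(x)\ \propto\ \int_0^\infty v^{s/a-1}\exp\Big(\frac{(2m-1)\,b_m(x)\,v}{a}-\frac{Dv^2}{2a}\Big)dv . \label{psi}
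\end{equation}
Define
\[
k_0=\frac{\psi_0'}{\psi_0},\qquad k_1=-\frac{\psi_1'}{\psi_1},\qquad p=\frac1{\psi_0(\Delta)},\qquad q=\psi_1(\Delta),\qquad Z=pq .
\]
Here $p$, $q$ and $Z$ lie in $(0,1)$ and are the Laplace transforms of the heating, cooling and cycle times. Two combinations will appear in the response to pulses,
\begin{align}
g(s)&=\frac1D\Big(k_1(0)+\frac{Z}{1-Z}\big(k_0(0)+k_1(0)\big)\Big), \label{g}\\
w(s)&=\frac JD\cdot\frac{(1-p)k_1(0)-p(1-q)k_0(0)}{s(1-Z)} . \label{w}
\end{align}
Both are analytic in $\lambda$.

\section{PROBING WITH PULSE TRAINS}

\subsection{The probe}

Fix $0<\varepsilon\le\Delta_{\min}/10$. A \emph{pulse} of height $\delta\in(0,\varepsilon]$ sets $u=\delta$ at a single instant. It switches OFF the ON loads in the layer $0<x\le\delta$ and leaves all others alone. This is the limit of a short rectangular pulse: for almost every initial state and noise path, the two give the same trajectory once the duration is small enough.

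We use the same random probe for every population. Its height $\delta$ is uniform on $[\varepsilon/2,\varepsilon]$. It contains $k\ge0$ pulses of this height with probability $2^{-k-1}$, the first at time $0$. Each pulse is followed by an exponential waiting time of mean one, and the power is read at the end of the last wait, or at time $0$ if $k=0$. All these choices are independent. The discrepancy between two populations under probing is
\begin{equation}
\eta=\eta(\mu,\nu)=\E\,|y_\mu-y_\nu|\in[0,1], \label{eta}
\end{equation}
where the average is over the probe.

\subsection{Interaction between pulses}

Let $\cP_\tau$ be the transition semigroup of an undisturbed load, acting on functions $V(x,m)$, and let $\cR_s=\int_0^\infty e^{-s\tau}\cP_\tau\,d\tau$. Let $\Pi$ be the transition operator of a pulse. Then $(\Pi-I)V$ equals $V(x,0)-V(x,1)$ on ON states in the layer, and is zero elsewhere.

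Consider $n$ pulses followed by waits $\tau_1,\dots,\tau_n$. For $A\subset\{1,\dots,n\}$, let $y_\lambda^A$ be the response at the end of the last wait when only the pulses in $A$ are sent. Expanding the product gives
\begin{equation}
\sum_A(-1)^{n-|A|}y_\lambda^A=\pi(\Pi-I)\cP_{\tau_1}\cdots(\Pi-I)\cP_{\tau_n}m . \label{alt}
\end{equation}
Fix numbers $s_0,\dots,s_d\ge2$, and choose indices $i_1,\dots,i_{n-1}\in\{1,\dots,d\}$. We integrate (\ref{alt}) against $e^{-s_{i_j}\tau_j}-e^{-s_0\tau_j}$ for $j<n$, and against $e^{-s_0\tau_n}$. The result is the ordered product
\begin{equation}
F_\lambda(\delta)=\pi\prod_{j<n}\Big[(\Pi-I)(\cR_{s_{i_j}}-\cR_{s_0})\Big]\,(\Pi-I)\cR_{s_0}m . \label{F}
\end{equation}

Each factor can be computed. Let $\phi$ solve $D\phi''+b_1\phi'=s\phi$ with $\phi(0)=0$ and $\phi'(0)=1$. Suppose that $f$ is supported on the ON layer, and put $V=\cR_sf$ and $V_*=V(0,0)$. Stopping the load at its first switch gives
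\begin{align*}
V(x,0)&=\psi_0(x)V_*,\\
V(x,1)&=\psi_1(x)V_*+\frac1D\int_0^\delta\phi(x\wedge y)\,\psi_1(x\vee y)\,\omega(y)f(y)\,dy .
\end{align*}
The integral kernel is the Green function of the ON diffusion killed at $0$. The condition $V(\Delta,0)=V(\Delta,1)$ yields $V_*=\frac{Z}{D(1-Z)}\int_0^\delta\phi\,\omega f$. Hence $(\Pi-I)\cR_s$ acts on the layer with the kernel
\[
\Gamma_s(x,y)=\frac{\omega(y)}D\Big[\frac Z{1-Z}\big(\psi_0(x)-\psi_1(x)\big)\phi(y)-\phi(x\wedge y)\,\psi_1(x\vee y)\Big].
\]
On each of the regions $x\le y$ and $x\ge y$, this is the restriction of an entire function. Since $\phi(x)=x-b_1(0)x^2/(2D)+O(x^3)$, the only term of degree at most two that depends on $s$ is $g(s)xy$. Therefore
\begin{equation}
(\Gamma_s-\Gamma_{s_0})(x,y)=\big(g(s)-g(s_0)\big)\,xy+O\big((|x|+|y|)^3\big). \label{rank}
\end{equation}
The subtraction has removed the term $x\wedge y$, leaving a leading kernel of rank one.

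For the last factor take $V=\cR_sm$. Now $V(x,0)=\psi_0(x)V_*$ and $V(x,1)=1/s+\psi_1(x)(V_*-1/s)$, and matching at $\Delta$ gives $V_*=p(1-q)/(s(1-Z))$. At $s=s_0$ the difference is the entire function
\begin{equation}
v_0(x)=V(x,0)-V(x,1)=-\frac DJ\,w(s_0)\,x+O(x^2). \label{last}
\end{equation}
Thus (\ref{F}) becomes
\[
F_\lambda(\delta)=\int_{[0,\delta]^n}f_1(x_1)\prod_{j<n}(\Gamma_{s_{i_j}}-\Gamma_{s_0})(x_j,x_{j+1})\;v_0(x_n)\,dx .
\]
From now on write
\[
w(\lambda)=w(s_0),\qquad G_i(\lambda)=g(s_i)-g(s_0),\qquad G=(G_1,\dots,G_d).
\]
Substitute $x_j=\delta\xi_j$ and use (\ref{f1}), (\ref{rank}) and (\ref{last}). It follows that $\Phi_\lambda(\delta)=\delta^{-3n}F_\lambda(\delta)$ extends to an entire function of $\delta$, and that
\begin{equation}
|\Phi_\lambda(\delta)|\le K^n\quad(|\delta|\le36\varepsilon),\qquad \Phi_\lambda(0)=-3^{-n}\,w(\lambda)\prod_{j<n}G_{i_j}(\lambda). \label{Phi}
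\end{equation}
Each factor $1/3$ comes from an integral $\int_0^1\xi_j^2\,d\xi_j$.

\subsection{Moments of the population}

We next bound $\Phi(\delta)=\int\Phi_\lambda(\delta)\,d(\mu-\nu)$ in terms of the measured discrepancy. Let $\eta(\delta)$ be the average in (\ref{eta}) conditioned on the height.

Every weight used to obtain (\ref{F}) is at most $e^{-2\tau}$ in absolute value. Take a set $A$ in (\ref{alt}) with $k$ elements. Waits before its first pulse do not affect $y_\lambda^A$, because $\pi$ is stationary, and their weights integrate to at most one. Each remaining gap is a sum of some number $l\ge1$ of waits, so it carries a weight of at most
\[
\frac{\tau^{l-1}}{(l-1)!}\,e^{-2\tau}\le e^{-\tau}.
\]
The contribution of $A$ to $\int F_\lambda\,d(\mu-\nu)$ is therefore at most $2^{k+1}\eta(\delta)$ in absolute value. Summing over $A$ gives $|\Phi(\delta)|\le2\cdot3^n\delta^{-3n}\eta(\delta)$. So the mean of $|\Phi|$ on $[\varepsilon/2,\varepsilon]$ is at most $K^n\eta$.

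It remains to extrapolate to $\delta=0$. A polynomial of degree less than $l$ has absolute value at $0$ at most $18^l$ times its mean absolute value on $[\varepsilon/2,\varepsilon]$. Indeed, its $j$th Legendre coefficient on that interval is at most $2j+1\le3^j$ times this mean, and the $j$th Legendre polynomial of the interval is at most $6^j$ in absolute value at $0$. Apply this to the Taylor polynomial of $\Phi$ of degree $l-1$, whose remainder on $|\delta|\le\varepsilon$ is at most $K^n36^{-l}$ by (\ref{Phi}). We obtain
\[
|\Phi(0)|\le K^n\big(18^l\eta+2^{-l}\big)\qquad\text{for all }l\ge1 .
\]
Take the least $l\ge1$ with $36^{-l}\le\eta$, or let $l\to\infty$ if $\eta=0$. As $\log2/\log36>1/6$, this proves the following.

\begin{lemma}\label{lem:mom}
For any fixed $s_0,\dots,s_d\ge2$ there is $K$ such that, for all populations $\mu,\nu$ and all multi-indices $\alpha$,
\[
\Big|\int w\,G^\alpha\,d(\mu-\nu)\Big|\le K^{|\alpha|+1}\,\eta^{1/6}.
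\]
\end{lemma}

\section{DISTRIBUTION OF PARAMETERS}

\subsection{A single load}

For these moments to be useful, $G$ must distinguish loads. We show this from the behavior of $g$ at large $s$. Work on a compact box $\Lambda'$ that contains $\Lambda$ in its interior and still has $a,\beta,D,\Delta>0$. Put
\[
r=\sqrt{s/D},\qquad Q(x)=\frac{b_1(x)^2}{4D^2}-\frac a{2D}.
\]
The function $k_1$ satisfies the Riccati equation $k_1'=k_1^2-b_1k_1/D-r^2$. We claim that
\begin{equation}
k_1=r+\frac{b_1}{2D}+\frac Q{2r}+\frac{Q'}{4r^2}+\frac{Q''-Q^2}{8r^3}+O(r^{-4}), \label{k1}
\end{equation}
uniformly for $\lambda\in\Lambda'$ and bounded $x$, and that the first $\lambda$-derivatives of the remainder, at fixed $s$, are also $O(r^{-4})$.

By (\ref{psi}), $k_1$ is the mean of $v$ under the density proportional to the integrand. Its $\lambda$-derivatives are covariances of $v$ with combinations of $s\log v$, $v$ and $v^2$. Hence $k_1>0$, and $k_1$ and these derivatives grow at most polynomially in $s$. The explicit part $\tilde k$ of (\ref{k1}) solves the Riccati equation up to $O(r^{-3})$, so
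\[
(k_1-\tilde k)'=(k_1+\tilde k-b_1/D)(k_1-\tilde k)+O(r^{-3}).
\]
The coefficient is at least $r/2$ for large $r$. Integrating leftward from $x+1$ multiplies the polynomial initial bound by at most $e^{-r/2}$, and the source contributes $O(r^{-4})$. A $\lambda$-derivative of $k_1-\tilde k$ then satisfies a linear equation with coefficient $2k_1-b_1/D$ and source $O(r^{-3})$, so the same argument applies to it. This proves the claim.

By reflection, $k_0=r-b_0/(2D)+O(r^{-1})$ in the same sense. Write $Dg=k_1(0)+H$. Using (\ref{g}) and $\log Z=-\int_0^\Delta(k_0+k_1)\,dx$, we find
\begin{equation}
\log H=-2r\Delta+\log(2r)+\frac{\beta\Delta}{2D}+O(r^{-1}), \label{H}
\end{equation}
and this too may be differentiated once in $\lambda$.

Suppose that the functions $g$ of two loads differ by a constant for all large $s$. Since $H$ is exponentially small, we may compare the coefficients of $s^{1/2}$, $s^{-1/2}$, $s^{-1}$ and $s^{-3/2}$ given by (\ref{k1}). They show in turn that the loads have the same
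\[
D,\qquad Q(0),\qquad Q'(0)=-\frac{a\,b_1(0)}{2D^2},\qquad Q''=\frac{a^2}{2D^2}.
\]
The loads thus share $D$, $a$ and $b_1(0)=h-\beta$, and so share $k_1$ for every $s$. Their functions $H$ then differ by a constant and tend to zero, so they coincide. By (\ref{H}), $\Delta$ and $\beta$ agree as well, and the two parameter vectors are equal.

Now suppose that a directional derivative of $g$ with respect to $\lambda$ is constant for large $s$. The same steps, applied to the differentiated expansions, show that the derivatives of $D$, $a$, $h-\beta$, $\Delta$ and $\beta$ all vanish. The direction is therefore zero.

Fix $s_0\ge2$ so large that $w>0$ on $\Lambda'$. This is possible by (\ref{w}), since $p\to0$ and $k_0(0)/k_1(0)\to1$ uniformly. Pairs consisting of a point of $\Lambda'$ and a unit direction form a compact set, so finitely many $s_i\ge s_0$ make the derivative of $G$ injective everywhere. Then $|G(\lambda)-G(\lambda')|\ge c|\lambda-\lambda'|$ for all sufficiently close pairs. The remaining pairs form a compact set and are separated by finitely many further $s_i$. We keep this list fixed for the rest of the paper.

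\begin{lemma}\label{lem:emb}
There are $s_0,\dots,s_d\ge2$ such that, on $\Lambda'$, $w$ is positive and analytic, and $G$ is an analytic immersion with $|G(\lambda)-G(\lambda')|\ge c|\lambda-\lambda'|$.
\end{lemma}

\subsection{The whole population}

Let $\rho$ be the image under $G$ of the signed measure $w\,(\mu-\nu)$. It has compact support in $\mathbb{R}^d$ and total variation at most $K$. Expanding the exponential and using Lemma~\ref{lem:mom} bounds its Fourier transform,
\begin{equation}
|\hat\rho(\xi)|\le Ke^{K|\xi|}\,\eta^{1/6}. \label{fourier}
\end{equation}

Let $|f|\le1$ and $\operatorname{Lip}f\le1$. By Lemma~\ref{lem:emb}, $f/w=F\circ G$ on $\Lambda$ for a function $F$ supported in a fixed ball, with $|F|\le K$ and $\operatorname{Lip}F\le K$. Then $\int f\,d(\mu-\nu)=\int F\,d\rho$. Take a fixed Schwartz kernel of integral one whose Fourier transform is supported in the unit ball, and rescale it to bandwidth $\Omega$. Convolution with it changes $F$ by at most $K/\Omega$. Parseval's formula and (\ref{fourier}) give
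\[
\W(\mu,\nu)\le K/\Omega+Ke^{K\Omega}\eta^{1/6}.
\]
Choosing $\Omega$ to be a small multiple of $\log(2/\eta)$, or letting $\Omega\to\infty$ if $\eta=0$, gives the first main result.

\begin{theorem}\label{th:id}
For every $0<\varepsilon\le\Delta_{\min}/10$ there is $K=K(\Lambda,\varepsilon)$ such that all populations $\mu,\nu$ on $\Lambda$ satisfy
\[
\W(\mu,\nu)\le\frac{K}{\log\big(2/\eta(\mu,\nu)\big)} .
\]
In particular, populations with the same expected response to pulse trains of height at most $\varepsilon$ are equal.
\end{theorem}

\section{LARGE SETPOINT VARIATIONS}

Fix any $U>0$. Let $\cU$ be the class of signals $u=u_1+u_2$, both parts vanishing for $t<0$, such that
\begin{itemize}
\item $u_1$ is continuous and piecewise smooth, with $|u_1|\le U$ and $|\dot u_1|\le U$;
\item $u_2$ is piecewise constant, with pulses allowed, and $|u_2|\le\Delta_{\min}/10$.
\end{itemize}
The first part may move the setpoint by many deadband widths, and the second may jump arbitrarily often. Define
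\[
\eta_{\cU}(\mu,\nu)=\sup_{u\in\cU}\ \sup_{t\ge0}\ |y_\mu[u](t)-y_\nu[u](t)|,
\]
and let $\eta_\infty$ be the same supremum over all signals. Clearly $\eta\le\eta_{\cU}\le\eta_\infty$. To bound $\eta_{\cU}$ by a power of $\eta$, we show that $y_\lambda[u](t)$ is analytic in $\lambda$, uniformly in $u\in\cU$ and $t$.

\subsection{Loss of memory}\label{sec:mix}

Fix $\lambda$ and an arbitrary signal, and let $\cP(t,t')$ be the transition operator from time $t$ to time $t'$. Put $L(x)=e^{\kappa_1x^2}$ with $0<\kappa_1<a/(4D)$. In either mode, the generator of (\ref{model}) applied to $L$ is at most $-cL+K$, and likewise for $L^2$. Thus $\cP(t,t')L^2\le KL^2$ always, and over a unit step
\[
\cP L\le(1-c_1)L+K_1\qquad\text{with }0<c_1<1 .
\]

For two initial states put $\Sigma=L(x)+L(x')$, and first suppose that $\Sigma\le4K_1/c_1$. Wherever the deadband lies at the end of the step, some unit interval $\mathcal{I}\subset[0,\Delta+3]$ is disjoint from it. All loads that end in $\mathcal{I}$ have the same mode. The drift differs by a bounded amount from that of the Ornstein--Uhlenbeck process $dx=-ax\,dt+\sqrt{2D}\,dB$. By Girsanov's theorem and the Cauchy--Schwarz inequality, each of the two loads ends in a set $A\subset\mathcal{I}$ with probability at least $c|A|^2$. Since $|A|^2+|\mathcal{I}\setminus A|^2\ge1/2$, the two transition laws have a common part of mass at least some $c_0>0$, independent of the signal.

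Following \cite{hairer}, give distinct states the distance $2+c_2\Sigma$ and couple the two loads maximally. If $\Sigma\le4K_1/c_1$, the expected distance after the step is at most $2(1-c_0)+c_2K$, which is at most $2-c_0$ for small $c_2$. If $\Sigma>4K_1/c_1$, it is at most $2+c_2(1-c_1/2)\Sigma$. In both cases the distance contracts by a fixed factor less than one. Iteration gives the next statement.

\begin{lemma}\label{lem:mix}
Fix $\lambda$ and $0<\kappa_1<a/(4D)$. If $|V|\le L$, then $\cP(t,t+j)V$ differs from a constant by at most $Ke^{-cj}L$, for every signal, every $t$ and every integer $j\ge1$.
\end{lemma}

Loss of memory persists for slightly complex parameters. Let $\mathcal{X}$ be a complex Banach space containing a vector $\mathbf 1\ne0$. Suppose that operators $\cP_j(\lambda)$, $j\ge1$, satisfy the following condition.
\begin{quote}
$(*)$ They are holomorphic on a ball $|\lambda-\lambda_*|<r_0$, have norm at most $K_0$ there, and fix $\mathbf 1$. At $\lambda_*$ they have norm at most $1/4$ on $\mathcal{X}/\mathbb{C}\mathbf 1$.
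\end{quote}
By the Schwarz lemma, their quotient norms are at most $1/2$ when $|\lambda-\lambda_*|<r_0/(8K_0)$. So $V^{(j)}=\cP_j\cdots\cP_1V$ has quotient norm at most $2^{-j}\|V\|$. As $\cP_{j+1}-I$ annihilates $\mathbf 1$, we have $\|V^{(j+1)}-V^{(j)}\|\le(K_0+1)2^{-j}\|V\|$, and these increments are summable.

\begin{lemma}\label{lem:pert}
Under $(*)$, on the ball $|\lambda-\lambda_*|<r_0/(8K_0)$, the vectors $\cP_j\cdots\cP_1V$ converge uniformly to a holomorphic multiple of $\mathbf 1$ of norm at most $(2K_0+3)\|V\|$.
\end{lemma}

We will apply this with $V=m$ and $\cP_j=\cP(t-jT,t-(j-1)T)$, for a fixed large integer $T$. For real parameters $0\le V^{(j)}\le1$, and the $\pi$-average of $V^{(j)}$ equals $y_\lambda[u](t)$ once $jT>t$. In both spaces used below, convergence in norm implies convergence in $\pi$-measure. The limit is therefore $y_\lambda[u](t)\mathbf 1$.

\subsection{Dependence on the parameters}

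Fix $\lambda_*\in\Lambda$ and $u=u_1+u_2\in\cU$. We verify $(*)$ with constants independent of $u$ and $t$.

\emph{Fixed thresholds.} Let $\zeta:\mathbb{R}\to[0,1]$ be smooth, equal to $0$ for $z\le2\Delta_*/5$ and to $1$ for $z\ge3\Delta_*/5$. For real $\lambda$ near $\lambda_*$, introduce a coordinate $z$ by
\[
x=u_1(t)+X(z),\qquad X(z)=z+(\Delta-\Delta_*)\zeta(z).
\]
The deadband becomes $(u_2(t),\,u_2(t)+\Delta_*)$, which does not depend on $\lambda$. The generator in mode $m$ becomes
\[
\frac D{X'^2}\,\partial_z^2+\Big(\frac{b_m(u_1+X)-\dot u_1}{X'}-\frac{DX''}{X'^3}\Big)\partial_z .
\]

\emph{The backward equation.} Write $V_m=V(\cdot,m)$. Switching is expressed by setting $V_0=V_1$ outside the deadband. We change unknowns to $\mathbf V=(S,E)$, where
\[
S=(1-\zeta)V_0+\zeta V_1,\qquad E=V_1-V_0,
\]
so that $V_0=S-\zeta E$ and $V_1=S+(1-\zeta)E$. Near the lower threshold $S=V_0$, and near the upper threshold $S=V_1$. Hence $S$ satisfies an equation on the whole line, with no condition at the thresholds. The function $E$ satisfies an equation on the deadband, with zero boundary values.

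Take a time interval on which $u_2$ is constant and $u_1$ is smooth. Both modes have the same second-order coefficient, so in reversed time $\tau$ the backward Kolmogorov equation reads
\begin{equation}
\partial_\tau\mathbf V=\mathcal{L}\mathbf V:=\frac D{X'^2}\mathbf V''-az\mathbf V'+M_1\mathbf V'+M_0\mathbf V . \label{back}
\end{equation}
The matrices $M_0(\tau,z)$ and $M_1(\tau,z)$ are holomorphic in $\lambda$ near $\lambda_*$, and are bounded uniformly in $\tau$, $z$ and $u\in\cU$. No undifferentiated $S$ occurs, so $\mathbf 1=(1,0)$ is a solution for complex $\lambda$ as well. At a jump or pulse of $u_2$, the switching rule leaves $S$ unchanged and multiplies $E$, extended by zero, by the indicator of a deadband.

\emph{Holomorphic solution operators.} Fix $0<\kappa<a_*/(2D_*)$, and let
\[
\mathcal{X}=L^2(\mathbb{R})\times L^2(-\Delta_*,2\Delta_*),
\]
both factors with the weight $e^{-\kappa z^2}$. Jumps and pulses act on $\mathcal{X}$ as contractions that fix $\mathbf 1$ and do not depend on $\lambda$. Between them we use the energy space of those $\mathbf V$ for which $\mathbf V'$ and $z\mathbf V$ have finite norm and $E\in H^1_0$ of the deadband. On this space, integration by parts gives
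\[
\operatorname{Re}\langle D_*\mathbf V''-a_*z\mathbf V',\mathbf V\rangle=-D_*\|\mathbf V'\|^2-(a_*-2\kappa D_*)\Big(\kappa\|z\mathbf V\|^2-\tfrac12\|\mathbf V\|^2\Big).
\]
The rest of $\langle\mathcal{L}\mathbf V,\mathbf V\rangle$ is bounded by
\[
K|\lambda-\lambda_*|\big(\|\mathbf V'\|^2+\|z\mathbf V\|^2\big)+K\|\mathbf V\|\big(\|\mathbf V'\|+\|\mathbf V\|\big).
\]
Hence, on a fixed complex ball about $\lambda_*$, the form of $\mathcal{L}$ is bounded on the energy space and
\begin{equation}
\operatorname{Re}\langle\mathcal{L}\mathbf V,\mathbf V\rangle\le-c\big(\|\mathbf V'\|^2+\|z\mathbf V\|^2\big)+K\|\mathbf V\|^2 . \label{garding}
\end{equation}

Lions' theorem \cite[Ch.~3]{lions} concerns a time-measurable family of uniformly bounded forms on a Hilbert space $\mathcal{V}$, densely embedded in a Hilbert space $\mathcal{H}$, with an estimate such as (\ref{garding}). It states that $\mathbf V\mapsto(\partial_\tau\mathbf V-\mathcal{L}\mathbf V,\mathbf V(0))$ is an isomorphism from $L^2(\mathcal{V})\cap H^1(\mathcal{V}')$ onto $L^2(\mathcal{V}')\times\mathcal{H}$ on every bounded time interval. We take $\mathcal{V}$ to be the energy space and $\mathcal{H}$ its closure in $\mathcal{X}$. These spaces do not depend on $\lambda$ and the map is holomorphic in $\lambda$, so its inverse is holomorphic too.

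Moreover, (\ref{garding}) gives $\|\mathbf V(\tau)\|\le e^{K\tau}\|\mathbf V(0)\|$, with no prefactor. Composing across any number of jumps, we obtain holomorphic operators $\cP(t,t')$ on $\mathcal{X}$ that fix $\mathbf 1$ and have norm at most $e^{K(t'-t)}$.

For real $\lambda$ these are the transition operators. Indeed, for bounded continuous data on one time interval, the expectation is a bounded classical solution of (\ref{back}) for $\tau>0$, and it attains its data in $\mathcal{X}$. The energy estimate with a cutoff in $z$ places it in the energy space, so it is the solution given by Lions' theorem. General data follow by density.

\emph{Contraction at $\lambda_*$.} Let $\lambda=\lambda_*$, so that $z=x-u_1$, and drop the stars. The drift of $z$ is $-az$ plus a bounded term. The Ornstein--Uhlenbeck transition density $\mathfrak p(z,y)$ at time one is Gaussian, with mean $e^{-a}z$ and variance $v=D(1-e^{-2a})/a$. Girsanov's theorem and the Cauchy--Schwarz inequality give
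\[
|\cP(t,t+1)V(z,m)|^2\le K\|\mathbf V\|^2\sup_y\mathfrak p(z,y)e^{\kappa y^2}\le K\|\mathbf V\|^2e^{\kappa'z^2},\qquad\kappa'=\frac{\kappa e^{-2a}}{1-2\kappa v}.
\]
The condition $\kappa<a/(2D)$ implies $0<\kappa'<\kappa$. Choose $\kappa_1\in(\kappa'/2,\kappa/2)$ in Lemma~\ref{lem:mix}. Since $|x-z|\le U$, after one step $|\cP V|\le K\|\mathbf V\|L$, and $L$ has bounded norm in the weighted $L^2$ space. After $j$ further steps the quotient norm is at most $Ke^{-cj}\|\mathbf V\|$. Thus $(*)$ holds for a fixed large $T$.

The function $m$ corresponds to $S=\zeta$, with $E$ the indicator of the deadband, and so does not depend on $\lambda$. Lemma~\ref{lem:pert} now extends $y_\lambda[u](t)$ to a ball about $\lambda_*$. Finitely many such balls cover $\Lambda$, and the extensions agree on overlaps because they agree at real points.

\begin{lemma}\label{lem:ana}
There is a complex neighborhood of $\Lambda$, depending only on $\Lambda$ and $U$, on which all the functions $\lambda\mapsto y_\lambda[u](t)$, with $u\in\cU$ and $t\ge0$, are holomorphic and bounded by $K$.
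\end{lemma}

\subsection{Prediction}

Let $f(\lambda)=y_\lambda[u](t)$ with $u\in\cU$. By Lemma~\ref{lem:emb}, $G$ maps the interior of $\Lambda'$ onto an analytic submanifold of $\mathbb{R}^d$. Nearest-point projection onto it, followed by $G^{-1}$, defines an analytic map $\Psi$ near $G(\Lambda)$ with $\Psi(G(\lambda))=\lambda$. Put $F=(f/w)\circ\Psi$. Lemma~\ref{lem:ana} and Cauchy's estimates give $|\partial_i^jF|\le K^{j+1}j!$ on a fixed real neighborhood of $G(\Lambda)$.

We use Ehrenpreis cutoffs \cite[\S1.4]{hormander}, obtained by convolving an indicator function with $n$ bumps of width $c/n$. These functions $\chi_n$ are supported in that neighborhood, equal one on $G(\Lambda)$, and satisfy $|\partial_i^j\chi_n|\le(Kn)^j$ for $j\le n$. Integrating by parts $n$ times,
\[
|\widehat{\chi_nF}(\xi)|\le K\min\big\{1,\ (K_2n/|\xi|)^n\big\}.
\]
Now $\int f\,d(\mu-\nu)=\int\chi_nF\,d\rho$. In Parseval's formula use (\ref{fourier}) for $|\xi|\le eK_2n$, and $|\hat\rho|\le K$ elsewhere. For $n>d$ this gives
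\[
|y_\mu[u](t)-y_\nu[u](t)|\le Ke^{Kn}\eta^{1/6}+Kn^de^{-n}.
\]
Take $n$ to be the integer part of a small multiple of $\log(1/\eta)$, or let $n\to\infty$ if $\eta=0$. If this $n$ is at most $d$, then $\eta$ is bounded below and the next inequality is trivial.

\begin{theorem}\label{th:pred}
For every $0<\varepsilon\le\Delta_{\min}/10$ and $U>0$ there are $K$ and $\gamma\in(0,1]$, depending only on $\Lambda$, $\varepsilon$ and $U$, such that all populations $\mu,\nu$ on $\Lambda$ satisfy
\[
\sup_{u\in\cU}\ \sup_{t\ge0}\ |y_\mu[u](t)-y_\nu[u](t)|\le K\,\eta(\mu,\nu)^\gamma .
\]
\end{theorem}

\section{LIMITS OF PROBING}

\subsection{Arbitrary signals}

The logarithm in Theorem~\ref{th:id} is not caused by our choice of probe. To see this, fix $\lambda_*$ in the interior of $\Lambda$ and vary only the ambient temperature, so that $h=h_*+\vartheta$. For any signal, Girsanov's theorem expresses a transition operator over a time $T$ as
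\[
\cP(\vartheta)V=\E_{\lambda_*}\Big[V(x_T,m_T)\exp\Big(\frac{\vartheta B_T}{\sqrt{2D}}-\frac{\vartheta^2T}{4D}\Big)\Big].
\]
Use the space with norm $\sup|V|/L$, with $L$ as in Section~\ref{sec:mix}. By the Cauchy--Schwarz inequality and $\cP L^2\le KL^2$, this operator is holomorphic and bounded for complex $|\vartheta|<1$, uniformly in the signal. It fixes $\mathbf 1$, so Lemma~\ref{lem:mix} gives $(*)$ for large $T$. By Lemma~\ref{lem:pert} there is $\ell>0$ such that $y_\lambda[u](t)$ is holomorphic and bounded by $K$ on $|\vartheta|\le2\ell$, for \emph{all} signals and times. Reduce $\ell$ so that the segment $|\vartheta|\le\ell$ lies in $\Lambda$.

Let $\mu_n$ and $\nu_n$ be the laws of $\vartheta=\ell\cos(j\pi/n)$, with $j$ uniform on the even and on the odd integers in $[0,2n)$, respectively. Averaging over $n$ equally spaced angles is exact for trigonometric polynomials of degree less than $n$. The two laws therefore have the same moments of degree less than $n$, and Taylor's theorem gives $\eta_\infty(\mu_n,\nu_n)\le K2^{-n}$.

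On the other hand, their supports are disjoint and interlace, and a fixed fraction of the mass of $\nu_n$ lies at distance at least $c/n$ from the support of $\mu_n$. The distance to that support, truncated at one, is an admissible test function for $\W$.

\begin{theorem}\label{th:lower}
For every $n\ge1$ there are finitely supported probability measures $\mu_n,\nu_n$ on $\Lambda$ with
\[
\W(\mu_n,\nu_n)\ge c/n,\qquad\eta_\infty(\mu_n,\nu_n)\le K2^{-n}.
\]
The order in Theorem~\ref{th:id} is therefore optimal, even if expected responses to all setpoint signals at all times are measured with the same accuracy.
\end{theorem}

\subsection{Linear models}

The interaction of arbitrarily many pulses also serves a purpose. Rescaling temperature shows that the load
\[
\lambda^z=(a,\ h/z,\ \beta/z,\ D/z^2,\ \Delta/z)
\]
satisfies $y_{\lambda^z}[u]=y_\lambda[zu]$. In any expansion of the response in powers of the signal amplitude, the term of order $j$ is thus multiplied by $z^j$. Take $\lambda$ in the interior of $\Lambda$ and $z=1+\vartheta$, where $\vartheta$ has either of the two laws above and $\ell$ is small. The resulting populations are different, but all their terms of order less than $n$ agree. Neither the steady-state power and transfer function, nor any finite number of higher-order terms, can therefore determine a general population.

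\section{ESTIMATION AND CONTROL}

We now consider a finite population, of any size $N$, and $M\ge2$ \emph{trials}. In each trial the loads start in steady state, independently of earlier trials. This idealizes a rest between trials, during which memory decays exponentially by Lemma~\ref{lem:mix}. A signal is applied and one reading
\[
Y=\sum_i\bar P_i\,m_i(t)+\text{meter error}
\]
is taken. The errors are independent centered Gaussian variables with a fixed variance $\sigma^2>0$.

Apply an independent random probe in each trial. Let $\hat\mu$ minimize the sum of $(Y-y_\nu)^2$ over the trials, among populations $\nu$ supported on a grid of spacing about $1/M$ in $\Lambda$. This is a convex quadratic program with at most $KM^5$ unknowns. Equivalently, $\hat\mu$ minimizes the sample mean of $y_\nu^2-2Yy_\nu$, whose expectation is $\E(y_\nu-y_\mu)^2-\E y_\mu^2$.

Since $\nu$ has mass at most one, the deviation of this sample mean from its expectation is at most three times the largest deviation among the variables $y_\lambda y_{\lambda'}$ and $Yy_\lambda$, with $\lambda,\lambda'$ on the grid. There are at most $KM^{10}$ such variables and they are uniformly sub-Gaussian. The largest deviation therefore has expectation at most $K\sqrt{\log M/M}$. The probes belong to $\cU$, so by Lemma~\ref{lem:ana}, moving $\mu$ to the grid changes each response by at most $K/M$. It follows that
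\[
\E\,\eta(\hat\mu,\mu)^2\le K\sqrt{\log M/M}\le KM^{-1/3}.
\]
Theorem~\ref{th:pred} and Jensen's inequality give $\E\,\eta_{\cU}(\hat\mu,\mu)\le KM^{-\gamma/6}$. By Markov's inequality, $\eta(\hat\mu,\mu)\le M^{-1/12}$ except with probability $KM^{-1/6}$. Theorem~\ref{th:id} then gives $\E\,\W(\hat\mu,\mu)\le K/\log M$.

For the converse, realize $\mu_n$ and $\nu_n$ by $N$ loads of rating $1/N$, with $N$ a multiple of $n$. The aggregate power has standard deviation at most $N^{-1/2}$. Whatever signal and reading time are chosen, the two laws of a reading are then within $K(2^{-n}+N^{-1/2})/\sigma$ in total variation. With $n$ of order $\log M$ and $N\ge KM^2$, this is at most $1/(2M)$. Coupling trial by trial, the two records coincide with probability at least $1/2$, even if each signal is chosen using earlier readings. For one of the two populations, any estimator thus has expected error at least $\W(\mu_n,\nu_n)/4$.

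Finally, let $y_d$ be a bounded reference on any time interval, finite or infinite, and put
\[
\mathcal{E}(\nu,u)=\sup_t|y_\nu[u](t)-y_d(t)| .
\]
Choose $\hat u\in\cU$ that minimizes $\mathcal{E}(\hat\mu,\cdot)$ to within $1/M$. On $\cU$ the functions $\mathcal{E}(\hat\mu,\cdot)$ and $\mathcal{E}(\mu,\cdot)$ differ by at most $\eta_{\cU}(\hat\mu,\mu)$. So $\hat u$ minimizes $\mathcal{E}(\mu,\cdot)$ to within $2\eta_{\cU}(\hat\mu,\mu)+1/M$.

\begin{theorem}\label{th:stat}
For every finite population $\mu$ on $\Lambda$, the least squares estimate from $M\ge2$ trials with the random probe satisfies
\[
\E\,\W(\hat\mu,\mu)\le\frac K{\log M},\qquad\E\,\eta_{\cU}(\hat\mu,\mu)\le KM^{-\gamma/6}.
\]
For every bounded reference and every horizon, the signal $\hat u$ designed from it satisfies
\[
\E\,\mathcal{E}(\mu,\hat u)\le\inf_{u\in\cU}\mathcal{E}(\mu,u)+KM^{-\gamma/6}.
\]
Here $\gamma$ is the exponent in Theorem~\ref{th:pred}, and $K$ does not depend on the number of loads. Conversely, every estimator based on $M$ trials, with arbitrary and adaptively chosen signals, has expected $\W$-error at least $c/\log M$ for some finite population.
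\end{theorem}

The tracking bound concerns expected power. At each instant the actual power fluctuates about it with standard deviation at most $\frac12(\sum_i\bar P_i^2)^{1/2}$.

\section{CONCLUSION}

For noisy first-order TCLs with constant parameters in a known compact box, we have shown that trains of arbitrarily small setpoint pulses reveal the whole parameter distribution through one aggregate meter. The distribution is recovered at a logarithmic rate, which no other setpoint signals improve in the worst case. The expected response to large signals of bounded size and rate is recovered at a polynomial rate, uniformly in time. The probing proposed in \cite{kundu} can thus support the design of tracking signals in the heterogeneous, noisy setting for which it was intended.

We have not optimized the constants or the exponent $\gamma$. The values given by the proof deteriorate as the pulse height or the noise tends to zero, so the number of trials needed in practice remains to be determined. The prediction theorem does not cover large instantaneous setpoint jumps. Correlated disturbances, drifting parameters and loads with a second thermal state, for which a switch no longer erases the past, also require further study.

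\end{document}
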